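\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Spectra of Gaussian block matrices\\ by a replacement argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a selfadjoint centered Gaussian matrix with a fixed number of large
blocks, which may be repeated or correlated entry by entry. Rashidi Far, Oraby,
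Bryc and Speicher showed that its limiting eigenvalue distribution is described
by the matrix equation $z\cG=I+\eta(\cG)\cG$. This paper gives a short,
self-contained proof of their theorem, for square blocks and for rectangular
blocks with positive limiting proportions. We split the random matrix into many
small independent copies of itself and exchange these, one at a time, for a
deterministic matrix. Expanding the resolvent to second order then gives a single
inequality from which the theorem follows. The proof uses no combinatorics, free
probability, Gaussian integration by parts or concentration inequality, and it
needs no separate stability analysis of the equation.
\end{abstract}

\section{Introduction}

When a multiple-antenna channel has intersymbol interference, the same few random
matrices occur at many places in the channel matrix. The capacity of the channel
depends on the spectrum of this block matrix. A selfadjoint model problem is the
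block Toeplitz matrix
\[
X=\frac1{\sqrt{3N}}\begin{bmatrix}A&B&C\\ B&A&B\\ C&B&A\end{bmatrix},
\]
with independent selfadjoint Gaussian $N\times N$ blocks $A,B,C$. Building on work
of Shlyakhtenko \cite{Sh}, Rashidi Far, Oraby, Bryc and Speicher \cite{ROBS} found
the limiting eigenvalue distribution of such matrices for any fixed $d\times d$
pattern. Its Cauchy transform is the normalized trace of a $d\times d$ matrix
$\cG(z)$ that solves
\[
z\cG(z)=I_d+\eta(\cG(z))\,\cG(z),
\]
where the linear map $\eta$ records the covariances between the blocks.

There are two established ways to prove this. The first goes through moments. In
\cite{ROBS} one applies the Wick formula, discards the crossing pairings, sums the
others by a matrix recursion, and extends the resulting series to the upper half
plane by means of a free semicircular family; see also \cite[Chapter 9]{MS}. The
second goes through the resolvent, as in Pastur \cite{Pa99} for the scalar
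equation and in Haagerup and Thorbj{\o}rnsen \cite{HT} for the matrix equation. It
has three stages. Gaussian integration by parts gives an identity for
expectations, a concentration estimate turns this into an approximate equation,
and a stability or compactness argument passes to an exact solution. The shortest
written version we know is that of Banna and C\'ebron
\cite[Proposition 3.8]{BC}. Schur complements offer another way to the approximate
equation \cite{Gi}. Helton, Rashidi Far and Speicher \cite{HRS} settled existence
and uniqueness of the relevant root by the Earle--Hamilton theorem.

In this paper no approximate equation is derived. We take a root of the exact
equation, supplied by Brouwer's theorem, and compare the resolvent with it
directly. The idea is that, inside a resolvent, a small independent summand
$\sqrt h\,X'$ acts on average like the deterministic summand
$h\,\eta(\cG)\otimes I_N$. The error of this exchange is controlled by the very
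distance that we want to estimate. Its mean square therefore obeys a linear
recursion, and the theorem follows by iterating.

The ingredients have predecessors. Exchanging summands one at a time is
Lindeberg's method \cite{Li}. It was applied to resolvents by Chatterjee \cite{Ch}
and in \cite{BC}, in order to compare two random or free models. Our chain of
matrices is a discrete form of the method of characteristics, which goes back to
Pastur \cite{Pa72}. The closest earlier arguments are the dynamical proofs of
local laws by von Soosten and Warzel \cite{SW}, who follow random characteristics
with It\^o calculus, and by Erd\H{o}s, Henheik and Riabov \cite{EHR}, who treat
the matrix equation and take its solution theory as known. Interpolating towards a
fixed point and closing the estimate on a squared distance is also the pattern of
Lata{\l}a's argument for spin glasses \cite[Section 1.4]{Ta}. Our contribution is
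to combine these ideas into one elementary inequality, Proposition~\ref{prop:main},
and to deduce the whole theorem from it. We have not found this proof in the
literature.

Section~\ref{sec:pre} fixes notation and lists the standard facts that we use.
The theorems are stated in Section~\ref{sec:statements} and proved in
Section~\ref{sec:proof}. Section~\ref{sec:results} discusses almost sure
convergence, the choice of the root, and the comparison with earlier proofs.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{tabbing}
\hspace{3.2cm}\=\kill
$\CC^+$, $y$ \> the open upper half plane, and $y=\im z$ for $z\in\CC^+$\\
$M_d(\CC)$, $E_{ij}$ \> the complex $d\times d$ matrices, and the matrix units\\
$\Tr$, $\tr_d$ \> the trace, and the normalized trace $\frac1d\Tr$\\
$\|T\|$, $\|T\|_2$ \> the operator norm, and the norm given by
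   $\langle S,T\rangle=\Tr(S^*T)$\\
$\im T$ \> the selfadjoint matrix $(T-T^*)/2i$
\end{tabbing}
If $\im T\ge yI$ with $y>0$, then $T$ is invertible and
\begin{equation}\label{eq:inv}
\|T^{-1}\|\le 1/y,\qquad \im (T^{-1})=-T^{-1}(\im T)(T^{-1})^*\le0 .
\end{equation}
The norm bound holds because $\|Tv\|\ge|v^*Tv|\ge y$ for unit vectors $v$.

\subsection{Gaussian block matrices}
Let $n=N_1+\dots+N_d$ with all $N_i\ge1$. We divide an $n\times n$ matrix $Y$ into
blocks of sizes $N_i\times N_j$, and write $Y^{(i,j)}_{rp}$ for the entry $(r,p)$
of the block $(i,j)$. A \emph{Gaussian block matrix with covariance $\sigma$} is a
selfadjoint random $n\times n$ matrix $X$ whose entries $a^{(i,j)}_{rp}$ have
jointly Gaussian real and imaginary parts, mean zero, and
\begin{equation}\label{eq:cov}
E\bigl[a^{(i,j)}_{rp}a^{(k,l)}_{qs}\bigr]
=\frac1n\,\delta_{rs}\delta_{pq}\,\sigma(i,j;k,l).
\end{equation}
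This is the model of \cite{ROBS}. Any $\sigma$ for which such matrices exist is
allowed, including degenerate ones.

\subsection{Cauchy transforms and fixed points}
The Cauchy transform of a probability measure $\mu$ on $\RR$ is
$G_\mu(z)=\int(z-t)^{-1}d\mu(t)$, $z\in\CC^+$. For the eigenvalue distribution of
$X$ it equals $\tr_n(z-X)^{-1}$. For the averaged eigenvalue distribution it is
the expectation of this quantity. Apart from elementary complex analysis, we use
two classical theorems.

\smallskip\noindent\emph{Continuity theorem} \cite{GH}. Let $\mu_k$ be probability
measures on $\RR$. If $G_{\mu_k}\to G$ pointwise on $\CC^+$ and $iyG(iy)\to1$ as
$y\to\infty$, then $G=G_\mu$ for a probability measure $\mu$, and $\mu_k\to\mu$
weakly.

\smallskip\noindent\emph{Brouwer's theorem}. A continuous map of a nonempty compact
convex subset of a finite-dimensional space into itself has a fixed point.

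\section{Statement of the Theorems}\label{sec:statements}

Throughout, $d$ and $\sigma$ are fixed, and
\[
c:=\sum_{i,j,k,l=1}^d|\sigma(i,j;k,l)|.
\]
The two theorems below are Theorems 2 and 4 of \cite{ROBS}, with the estimate
\eqref{eq:rate} added.

\subsection{Square blocks}

\begin{notation}
The covariance mapping $\eta:M_d(\CC)\to M_d(\CC)$ is given by
\[
\eta(D)_{ij}:=\frac1d\sum_{k,l=1}^d\sigma(i,k;l,j)D_{kl}.
\]
\end{notation}

\begin{theorem}\label{thm:square}
For each $N$, let $X_N$ be a Gaussian block matrix with covariance $\sigma$ and
$N_1=\dots=N_d=N$. There is exactly one analytic function
$\cG:\CC^+\to M_d(\CC)$ such that
\begin{equation}\label{eq:lim}
\lim_{|z|\to\infty,\ z\in\CC^+}z\cG(z)=I_d
\end{equation}
and
\begin{equation}\label{eq:square}
z\cG(z)=I_d+\eta(\cG(z))\,\cG(z)\qquad(z\in\CC^+).
\end{equation}
As $N\to\infty$, the averaged eigenvalue distribution of $X_N$ converges weakly to
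a probability measure with Cauchy transform $G=\tr_d\cG$. Moreover, for all $N$
and all $z\in\CC^+$,
\begin{equation}\label{eq:rate}
E\bigl|\tr_n(z-X_N)^{-1}-G(z)\bigr|^2\le\frac{e^{2c/y^2}}{2N^2y^2}.
\end{equation}
\end{theorem}

\subsection{Rectangular blocks}

\begin{notation}
Let $\alpha_1,\dots,\alpha_d>0$ have sum $1$. Let $M_\alpha(\CC)$ be the set of
$D\in M_d(\CC)$ with $D_{ij}=0$ whenever $\alpha_i\ne\alpha_j$. For such $D$ put
\[
\eta_\alpha(D)_{ij}:=\sum_{k,l=1}^d\sigma(i,k;l,j)\,\alpha_kD_{kl},
\qquad \tr_\alpha D:=\sum_{i=1}^d\alpha_iD_{ii}.
\]
\end{notation}

\begin{theorem}\label{thm:rect}
Assume that $\sigma(i,j;k,l)=0$ unless $\alpha_i=\alpha_l$ and
$\alpha_j=\alpha_k$. Consider a sequence of Gaussian block matrices with
covariance $\sigma$ such that $n\to\infty$ and $N_i/n\to\alpha_i$ for every $i$.
There is exactly one analytic function $\cG:\CC^+\to M_\alpha(\CC)$ that satisfies
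\eqref{eq:lim} and
\begin{equation}\label{eq:rect}
z\cG(z)=I_d+\eta_\alpha(\cG(z))\,\cG(z)\qquad(z\in\CC^+).
\end{equation}
The averaged eigenvalue distributions converge weakly to a probability measure
with Cauchy transform $G=\tr_\alpha\cG$.
\end{theorem}

Blocks with $\alpha_i=\alpha_j$ need not have $N_i=N_j$. In both theorems the
convergence also holds almost surely; see Corollary~\ref{cor:as}.

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Two second moments}
For $D\in M_d(\CC)$ and $Y\in M_n(\CC)$, define $\widehat D\in M_n(\CC)$ and
$P(Y),\beta(D)\in M_d(\CC)$ by
\[
\widehat D^{(i,j)}_{rp}=D_{ij}\delta_{rp},\qquad
P(Y)_{ij}=\frac1n\sum_{r\le\min(N_i,N_j)}Y^{(i,j)}_{rr},\qquad
\beta(D)_{ij}=\sum_{k,l}\sigma(i,k;l,j)D_{kl}.
\]
For square blocks, $\widehat D=D\otimes I_N$, $P(D\otimes I_N)=D/d$ and
$\eta=\beta/d$. In general, grouping the basis vectors by $r$ shows that
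$\widehat D$ is the direct sum of the principal submatrices $D[J_r]$, where
$J_r=\{i:N_i\ge r\}$. We have $\Tr P(Y)=\tr_nY$ and
\begin{equation}\label{eq:norms}
\|\widehat D\|\le\|D\|,\qquad \|\beta(D)\|\le c\|D\|,\qquad \|P(Y)\|_2\le\|Y\|.
\end{equation}
The last bound holds since $\|P(Y)\|_2^2\le\|Y\|_2^2/n$ by the Cauchy--Schwarz
inequality. By \eqref{eq:cov}, $\beta(D)=nE[xDx]$ for the selfadjoint $d\times d$
matrix $x=(a^{(i,j)}_{11})_{i,j}$. Hence $\im\beta(D)=\beta(\im D)$, and
\begin{equation}\label{eq:pos}
\im D\le0\quad\Longrightarrow\quad \im\beta(D)\le0
\quad\text{and}\quad \im\widehat{\beta(D)}\le0 .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $X$ be a Gaussian block matrix with covariance $\sigma$. For every
deterministic $R\in M_n(\CC)$,
\[
E[XRX]=\widehat{\beta(P(R))},\qquad
E\|P(RXR)\|_2^2\le\frac{cd}{n^2}\,\|R\|^4 .
\]
\end{lemma}

\begin{proof}
For the identity, apply \eqref{eq:cov} to
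$(XRX)^{(i,j)}_{rs}=\sum_{k,l,p,q}a^{(i,k)}_{rp}R^{(k,l)}_{pq}a^{(l,j)}_{qs}$.

Again by \eqref{eq:cov}, the absolute values in each row of the covariance matrix
of the entries of $X$ add up to at most $c/n$. This selfadjoint matrix therefore
has norm at most $c/n$, so $E|\Tr(BX)|^2\le\frac cn\|B\|_2^2$ for every $B$. Now
$nP(RXR)_{ij}=\Tr(BX)$ with $B=R\widehat{E_{ji}}R$, and
$\|B\|_2^2\le N_i\|R\|^4$. Sum over $i$ and $j$, using $\sum_{i,j}N_i=dn$.
\end{proof}

\subsection{The replacement estimate}

\begin{proposition}\label{prop:main}
Let $X$ be a Gaussian block matrix with covariance $\sigma$, let $z\in\CC^+$, and
let $D\in M_d(\CC)$ satisfy $\im D\le0$. Put $W=\widehat{\beta(D)}$. Then
\begin{equation}\label{eq:main}
E\bigl\|P\bigl((z-X)^{-1}\bigr)-D\bigr\|_2^2
\le e^{2c/y^2}\Bigl(\bigl\|P\bigl((z-W)^{-1}\bigr)-D\bigr\|_2^2
+\frac d{2n^2y^2}\Bigr).
\end{equation}
\end{proposition}

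\begin{proof}
Let $X^{(1)},\dots,X^{(m)}$ be independent copies of $X$ and let $h=1/m$. For
$0\le k\le m$ put
\[
R_k=\Bigl(z-\sqrt h\,\bigl(X^{(1)}+\dots+X^{(k)}\bigr)-(1-kh)W\Bigr)^{-1},
\qquad F_k=P(R_k)-D .
\]
By \eqref{eq:pos} and \eqref{eq:inv}, these inverses exist and $\|R_k\|\le1/y$.
We have $R_0=(z-W)^{-1}$. Since $X$ is centered Gaussian, $R_m$ has the law of
$(z-X)^{-1}$.

Fix $k<m$ and write $R=R_k$ and $X'=X^{(k+1)}$. Then $R_{k+1}=R+RVR_{k+1}$ with
$V=\sqrt h\,X'-hW$. Substituting this identity into itself twice gives
\[
R_{k+1}=R+\sqrt h\,RX'R+h\,R(X'RX'-W)R+O(h^{3/2}).
\]
Here $O(h^{3/2})$ denotes a term bounded by $h^{3/2}$ times a polynomial in
$\|X'\|$. The polynomial may depend on $n$, $z$, $D$ and $\sigma$, but not on $k$
or $m$, and it has finite expectation.

Apply $P$, subtract $D$, take the squared norm, and let $E'$ average over $X'$,
which is independent of $R$. The term of order $\sqrt h$ has mean zero. By
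Lemma~\ref{lem:moments} and the choice of $W$,
\[
E'[X'RX']-W=\widehat{\beta(F_k)} .
\]
Therefore, by \eqref{eq:norms} and the second part of Lemma~\ref{lem:moments},
\begin{align*}
E'\|F_{k+1}\|_2^2
&=\|F_k\|_2^2+2h\re\bigl\langle F_k,P\bigl(R\,\widehat{\beta(F_k)}\,R\bigr)\bigr\rangle
  +h\,E'\|P(RX'R)\|_2^2+O(h^{3/2})\\
&\le\Bigl(1+\frac{2ch}{y^2}\Bigr)\|F_k\|_2^2+\frac{cdh}{n^2y^4}+O(h^{3/2}).
\end{align*}
So the numbers $v_k=E\|F_k\|_2^2+d/(2n^2y^2)$ satisfy
$v_{k+1}\le(1+2ch/y^2)v_k+O(h^{3/2})$. After $m$ steps,
$v_m\le e^{2c/y^2}\bigl(v_0+O(h^{1/2})\bigr)$. Neither $v_0$ nor $v_m$ depends on
$m$, and letting $m\to\infty$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}

\emph{Step 1: a root.} Fix $z\in\CC^+$. Put $\rho=2/|z|$ if $|z|^2\ge4c$, and
$\rho=1/y$ otherwise. The continuous map $D\mapsto(z-\eta(D))^{-1}$ sends the
compact convex set
\[
\{D\in M_d(\CC):\ \im D\le0,\ \|D\|\le\rho\}
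\]
into itself. This follows from \eqref{eq:pos} and \eqref{eq:inv}, together with
$\|\eta(D)\|\le2c/|z|\le|z|/2$ in the first case. Choose any fixed point and call
it $\cG(z)$. It satisfies \eqref{eq:square} and $\|\cG(z)\|\le1/y$. Since
$\|\cG(z)\|\le2/|z|$ for large $|z|$, equation \eqref{eq:square} implies
\eqref{eq:lim}.

\medskip\noindent\emph{Step 2: comparison.} Apply Proposition~\ref{prop:main} with
$D=\cG(z)/d$. Then $W=\eta(\cG(z))\otimes I_N$ and $(z-W)^{-1}=\cG(z)\otimes I_N$,
so the first term on the right of \eqref{eq:main} vanishes:
\begin{equation}\label{eq:conv}
E\bigl\|P\bigl((z-X_N)^{-1}\bigr)-\cG(z)/d\bigr\|_2^2\le\frac{d\,e^{2c/y^2}}{2n^2y^2}.
\end{equation}
Since $|\Tr F|^2\le d\|F\|_2^2$ and $n=dN$, this gives \eqref{eq:rate}.

\medskip\noindent\emph{Step 3: the limit.} By \eqref{eq:conv}, $\cG$ is the locally
uniform limit of the analytic functions $d\,E[P((z-X_N)^{-1})]$. Hence $\cG$ is
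analytic, whichever fixed points were chosen. Taking traces gives
$E\tr_n(z-X_N)^{-1}\to G(z)$, and $iyG(iy)\to1$ by \eqref{eq:lim}. The continuity
theorem yields the weak convergence.

\medskip\noindent\emph{Step 4: uniqueness.} Let $\cH$ be another analytic function
satisfying \eqref{eq:lim} and \eqref{eq:square}. Then $\cH=(z-\eta(\cH))^{-1}$, so
\[
\cG-\cH=\cG\,\eta(\cG-\cH)\,\cH .
\]
For large $|z|$ we have $c\|\cG\|\|\cH\|<1$, which forces $\cG=\cH$ there. By the
identity theorem, $\cG=\cH$ on $\CC^+$. \qed

\subsection{Proof of Theorem \ref{thm:rect}}

Let $\Lambda=\diag(\alpha_1,\dots,\alpha_d)$. Then $M_\alpha(\CC)$ is the algebra
of matrices that commute with $\Lambda$, so it is closed under adjoints and
inverses. The assumption on $\sigma$ ensures that $\eta_\alpha$ maps it into
itself. On this algebra
\[
\eta_\alpha(D)=\beta(\Lambda D),\qquad \Lambda D=\Lambda^{1/2}D\Lambda^{1/2}.
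\]
Hence $\eta_\alpha$ preserves the condition $\im D\le0$, and
$\|\eta_\alpha(D)\|\le c\|D\|$. Steps 1 and 4 thus hold word for word with
$M_\alpha(\CC)$ and $\eta_\alpha$ in place of $M_d(\CC)$ and $\eta$.

In Step 2 we take $D=\Lambda\cG$, where $\cG=\cG(z)$, so that
$W=\widehat{\eta_\alpha(\cG)}$. We must show that $P((z-W)^{-1})$ is close to $D$.
Call $r$ \emph{bad} if $N_i<r\le N_j$ for some $i,j$ with $\alpha_i=\alpha_j$. The
number $b$ of bad indices is $o(n)$. If $r$ is not bad, every matrix in
$M_\alpha(\CC)$ is block diagonal with respect to $J_r$ and its complement, and so
\[
\bigl(z-\eta_\alpha(\cG)[J_r]\bigr)^{-1}=\cG[J_r].
\]
Thus $(z-W)^{-1}$ and $\widehat\cG$ agree on all but $b$ of their direct summands.
Both have norm at most $1/y$. Consequently
\[
\Bigl|P\bigl((z-W)^{-1}\bigr)_{ij}-\frac{\min(N_i,N_j)}n\,\cG_{ij}\Bigr|
\le\frac{2b}{ny}.
\]
If $\alpha_i\ne\alpha_j$ then $\cG_{ij}=0$, and if $\alpha_i=\alpha_j$ then
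$\min(N_i,N_j)/n\to\alpha_i$. It follows that
$\|P((z-W)^{-1})-\Lambda\cG\|_2\le\varepsilon_n/y$, where $\varepsilon_n\to0$ does
not depend on $z$. Proposition~\ref{prop:main} now gives
\begin{equation}\label{eq:conv2}
E\bigl\|P\bigl((z-X)^{-1}\bigr)-\Lambda\cG(z)\bigr\|_2^2\longrightarrow0
\qquad\text{locally uniformly on }\CC^+ .
\end{equation}
As in Step 3, $\cG$ is analytic, being the locally uniform limit of
$\Lambda^{-1}E[P((z-X)^{-1})]$. Also
$E\tr_n(z-X)^{-1}\to\Tr(\Lambda\cG(z))=\tr_\alpha\cG(z)$. By \eqref{eq:lim} and
$\sum\alpha_i=1$, the continuity theorem applies. \qed

\section{Results and Discussion}\label{sec:results}

The proofs of the two theorems are now complete. This section records some further
consequences of the same estimate.

\subsection{Remarks on convergence}

\begin{corollary}\label{cor:as}
In Theorem~\ref{thm:square} or \ref{thm:rect}, suppose that the matrices are
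defined on one probability space and that their sizes $n$ strictly increase. Then
their eigenvalue distributions converge weakly to the stated limit with
probability one.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:square} is the case $\alpha_i=1/d$ of Theorem~\ref{thm:rect}. Fix
$z\in\CC^+$. The matrix $nP(Y)$ is a sum of principal submatrices of $Y$, padded
with zeros, so $P$ preserves the condition $\im Y\le0$. By Brouwer's theorem, the
map $D\mapsto P\bigl((z-\widehat{\beta(D)})^{-1}\bigr)$ has a fixed point $D_n$ in
$\{D:\im D\le0,\ \|D\|_2\le1/y\}$. Proposition~\ref{prop:main} gives
\[
E\bigl\|P\bigl((z-X)^{-1}\bigr)-D_n\bigr\|_2^2=O(n^{-2}).
\]
This is summable, and together with \eqref{eq:conv2} it shows that
$D_n\to\Lambda\cG(z)$. So $\tr_n(z-X)^{-1}\to G(z)$ almost surely. With probability
one this holds on a countable dense subset of $\CC^+$. It then holds on all of
$\CC^+$, because the derivative of a Cauchy transform is bounded by $y^{-2}$. Now
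apply the continuity theorem.
\end{proof}

The limit law is compactly supported. Indeed, for $|z|^2>4c$, Step 1 and
\eqref{eq:inv} give
\[
\|\im\cG(z)\|\le\frac4{|z|^2}\bigl(y+c\|\im\cG(z)\|\bigr),
\qquad\text{so}\qquad \|\im\cG(z)\|\le\frac{4y}{|z|^2-4c}.
\]
By Stieltjes inversion the support lies in $[-2\sqrt c,2\sqrt c\,]$. For $d=1$ and
$\sigma=1$ the limit is the semicircle law, and this interval is exact.

\subsection{Remarks on the choice of the root}
For a fixed $z$, equation \eqref{eq:square} can have many roots, and a numerical
method has to pick the right one. In the setting of Theorem~\ref{thm:square}, let
$D$ be any matrix with $\im D\le0$. Apply Proposition~\ref{prop:main} to $D/d$ and
let $N\to\infty$. By \eqref{eq:conv},
\[
\|D-\cG(z)\|_2\le e^{c/y^2}\,\bigl\|(z-\eta(D))^{-1}-D\bigr\|_2 .
\]
So the residual of a candidate bounds its error, and $\cG(z)$ is the only root
with $\im D\le0$. This uniqueness is a special case of the theorem of \cite{HRS},
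which covers general $C^*$-algebras and more general maps $\eta$.

\subsection{Comparison with earlier proofs}
The moment proof in \cite{ROBS} needs the Wick formula, the genus bound, the
recursive structure of non-crossing pairings and a free semicircular family. Here
the only moments computed are the two in Lemma~\ref{lem:moments}.

The resolvent proofs in \cite{HT,BC} need an integration by parts, a concentration
inequality and a comparison of approximate with exact solutions. In \cite{BC} the
comparison is restricted to $\im z>\|\eta\|^{1/2}$, and both papers obtain the
exact solution from free probability. Normal families or \cite{HRS} can take over
the last stage, but the first two remain. Here the recursion for $v_k$ does the
work of all three stages, at every $z\in\CC^+$. The reason is that it has total
length $mh=1$: a growth factor of $e^{2c/y^2}$ is harmless, so nothing has to be a
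contraction. Besides finiteness of moments, the only property of the Gaussian law
used is that $\sqrt h\,(X^{(1)}+\dots+X^{(m)})$ has the law of $X$.

Brouwer's theorem is a convenience. For $|z|^2>4c$ the map in Step 1 is a
contraction, and Vitali's theorem can then extend the conclusions to $\CC^+$.

The price of the short argument is the factor $e^{2c/y^2}$. Near the real axis our
bounds are much weaker than those of \cite{HT,SW,EHR}, and we obtain neither local
laws nor convergence of the extreme eigenvalues.

\section{Conclusion}\label{sec:conclusion}
For Gaussian block matrices with covariance \eqref{eq:cov} and a fixed number of
blocks, the limit theorems of \cite{ROBS} follow from a second-order expansion of
the resolvent and a linear recursion. The resulting inequality gives convergence
and analyticity of the solution for square and rectangular blocks together. For
square blocks it also gives an explicit rate and singles out the correct root.

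\begin{thebibliography}{99}

\bibitem{BC} M.~Banna and G.~C\'ebron, \emph{Operator-valued matrices with free or
exchangeable entries}, arXiv:1811.05373.

\bibitem{Ch} S.~Chatterjee, \emph{A simple invariance theorem},
arXiv:math/0508213.

\bibitem{EHR} L.~Erd\H{o}s, J.~Henheik and V.~Riabov, \emph{Cusp universality for
correlated random matrices}, arXiv:2410.06813.

\bibitem{GH} J.~S.~Geronimo and T.~P.~Hill, \emph{Necessary and sufficient
condition that the limit of Stieltjes transforms is a Stieltjes transform},
J.~Approx. Theory \textbf{121} (2003), 54--60.

\bibitem{Gi} V.~L.~Girko, \emph{Theory of Stochastic Canonical Equations}, Kluwer,
2001.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, \emph{A new application of random
matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}, Ann. of Math.
\textbf{162} (2005), 711--775.

\bibitem{HRS} J.~W.~Helton, R.~Rashidi Far and R.~Speicher, \emph{Operator-valued
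semicircular elements: solving a quadratic matrix equation with positivity
constraints}, Int. Math. Res. Not. (2007); arXiv:math/0703510.

\bibitem{Li} J.~W.~Lindeberg, \emph{Eine neue Herleitung des Exponentialgesetzes in
der Wahrscheinlichkeitsrechnung}, Math. Z. \textbf{15} (1922), 211--225.

\bibitem{MS} J.~A.~Mingo and R.~Speicher, \emph{Free Probability and Random
Matrices}, Springer, 2017.

\bibitem{Pa72} L.~A.~Pastur, \emph{On the spectrum of random matrices}, Teoret.
Mat. Fiz. \textbf{10} (1972), 102--112.

\bibitem{Pa99} L.~Pastur, \emph{A simple approach to global regime of the random
matrix theory}, arXiv:math/9904166.

\bibitem{ROBS} R.~Rashidi Far, T.~Oraby, W.~Bryc and R.~Speicher, \emph{Spectra of
large block matrices}, arXiv:cs/0610045.

\bibitem{Sh} D.~Shlyakhtenko, \emph{Random Gaussian band matrices and freeness with
amalgamation}, Int. Math. Res. Not. (1996), no.~20, 1013--1025.

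\bibitem{SW} P.~von Soosten and S.~Warzel, \emph{Random characteristics for Wigner
matrices}, arXiv:1906.10677.

\bibitem{Ta} M.~Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I},
Springer, 2011.

\end{thebibliography}
\end{document}
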